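\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Secure Multi-Source Multicast over Binary Linear Networks:\\
Optimal Leakage up to Three Bits per Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Secure Multi-Source Multicast} (SMSM), several sources deliver their messages to every destination while an eavesdropper taps some of the links. Cohen, Cohen, M\'edard and Gurewitz showed that, with $k$ messages per source and $w<k$ tapped links, every set of slightly fewer than $k-w$ messages of a source can be concealed at no cost in rate. This guarantee treats each source in isolation.

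We determine how far the sources can protect \emph{one another}. Assume independent uniform messages, a network code that is linear over the binary field, and a passive, non-adaptive eavesdropper. For any tapped links and any linear function of all the messages, we give a rank formula that lower bounds the leakage of every full-rate code applied separately at the sources. One explicit keyless code exceeds this bound by at most $\log_2 5<2.33$ bits per source. It does so in all these cases simultaneously, and at every packet length.

Against this class of observations, an excess linear in the number of sources is unavoidable once each source has two messages. In the original setting, our code leaks less than $6\cdot2^{-c}$ bits about any $k-w-1$ messages of a source, where $c$ is the packet length. When the tapped packets mix all $N$ sources in general position, the threshold rises from $k-w$ to $kN-w$ for long packets.
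\end{abstract}

\section{Introduction}
Linear network coding lets several sources reach all destinations at any rates that the min-cuts allow \cite{KM,Ho}. Hiding \emph{all} the data of a source from an eavesdropper (Eve) who taps $w$ links costs $w$ units of rate \cite{CY}. The cost disappears if one only asks that each small enough set of messages be hidden, since the remaining messages then serve as a key \cite{BN,HY}.

Cohen, Cohen, M\'edard and Gurewitz \cite{CCMG} studied this \emph{individual security} with several sources, each holding $k$ messages of $c$ bits. Their main theorem conceals any $k-w-k\epsilon$ messages of a source at full rate, provided $w<k$. The proof uses a random codebook of exponential size, and the secrecy it gives is asymptotic: for $k\epsilon=\lceil(m+1)\log k\rceil$, each of the $c$ bit positions leaks $O(k^{1-m})$. They also give a linear code for long packets. They point out that mixing between sources may confuse Eve further, but do not make use of it.

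For one source, stronger results are known. Building on \cite{SK}, Kurihara, Matsumoto and Uyematsu \cite{KMU} gave an explicit rank-metric code that perfectly hides any $k-w$ messages under every scalar linear network code. It needs packets of at least $2k$ symbols, and codes of this type can fail if the taps move within a packet \cite{SMU}. Matsumoto and Hayashi \cite{MH} use a randomly chosen linear bijection and allow non-uniform messages. Cheraghchi, Didier and Shokrollahi \cite{CDS} use nonlinear invertible extractors against arbitrary linear observations, with a fixed split between message and key.

For several sources, \cite{CY07,ZY} give rank conditions that test a given linear code. Conditions with one inequality per subset of senders, as ours will be, are familiar from multiple-access resolvability and secrecy \cite{St,YA} and from distributed hashing \cite{Wu}. Those results rely on random codes or random seeds. The representations of direct sums of uniform $q$-matroids in \cite{AJNZ} can be read as multi-source codes as well. They apply to one prescribed set of messages, scalar network codes and sufficiently long packets.

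\subsection*{Main Contribution}
We give one deterministic code that is nearly optimal for every binary linear observation and every linear secret. The secret may be a set of messages from several sources, or any other linear function of the messages. Each source treats its whole file as an element of a finite field, and cubes or inverts it. There is no codebook, key or seed, and the sources do not coordinate.

This strengthens the main theorem of \cite{CCMG} in three ways. First, the margin $k\epsilon$ shrinks to one message, with total leakage exponentially small in $c$. With no margin at all, less than $2.33$ bits per source leak. Second, the restriction $w<k$ is removed, and the protection gained from mixing is quantified. Third, the guarantee is matched by a converse for each observation and each secret separately. The leakage of this code is small rather than zero. For scalar network codes, sets of messages and long packets, we add a linear code that meets the converse exactly.

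As an example, take two sources with $k\ge3$, and let Eve see the $k$ packets of $X_1+X_2$, where $X_s$ is the encoded file of source $s$. Here $w=k$, so \cite{CCMG,KMU} promise nothing. Indeed, if both sources use the same linear code, Eve learns the sum of the files. She thus gains $c$ bits about the pair formed by the first message of each source. With our code, she gains at most $\log_2(1+2^{4-(k-2)c})$ bits about that pair.

The tools for achievability come from symmetric cryptography. The cube and the inverse are classical maps with small linear correlations \cite{Gold,Ny}. Summing squared correlations, and multiplying them over active blocks, are standard steps in linear cryptanalysis \cite{BJV,DR}. What we add is that this sum matches the information-theoretic limit of the multi-source problem.

Section~\ref{model} sets up the model, and Section~\ref{main} states the results. Section~\ref{direct} proves achievability, Section~\ref{conv} the converse, and Section~\ref{cuts} their min-cut forms. Section~\ref{linear} gives the linear code, and Section~\ref{strong} treats strong security. Applications and conclusions are in Sections~\ref{apps} and~\ref{conc}.

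\section{Model and Problem Formulation}\label{model}
The network is a directed acyclic graph in which each link carries one packet of $c$ bits. It has a set $\cS$ of $N$ sources and a disjoint, nonempty set $\cD$ of destinations. Source $s$ holds $k_s$ messages of $c$ bits, which form a column vector $M_s\in\F_2^{b_s}$ with $b_s=k_sc$. For $A\subseteq\cS$, write $M_A=(M_s)_{s\in A}$, $k(A)=\sum_{s\in A}k_s$ and $b(A)=ck(A)$. Let $b=b(\cS)$ and $M=M_\cS$. Unless stated otherwise, $M$ is uniform on $\F_2^b$. We write $\log$ for $\log_2$, and $x^+$ for $\max\{x,0\}$.

In a general \emph{scheme}, each node sends arbitrary functions of its incoming packets, its own messages and finite private randomness. A scheme is \emph{reliable} if every destination recovers $M$ without error. With $\rho(A,d)$ denoting the min-cut from $A$ to $d$, reliability requires
\begin{equation}\label{cutset}
\rho(A,d)\ge k(A)\qquad\text{for all }A\subseteq\cS,\ d\in\cD .
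\end{equation}

\begin{remark}
In \cite{CCMG}, condition \eqref{cutset} is listed only for singletons and for $A=\cS$. For $N\ge3$, the other subsets are needed too. For instance, two sources may share $k$ links while a third has $2k$ links of its own.
\end{remark}

\subsection{Source and Network Coding}
A \emph{source code} is a family $f=(f_s)$ of bijections of the spaces $\F_2^{b_s}$. Source $s$ hands the $k_s$ packets of $X_s=f_s(M_s)$ to the network, so no rate is lost. We write $X=f(M)$.

A \emph{linear network code} puts an $\F_2$-linear function of $X$ on each link. It is \emph{scalar over $\F_q$} if packets are vectors over $\F_q$, where $q=2^a$ and $a$ divides $c$, and nodes form $\F_q$-linear combinations of whole packets. It is \emph{decodable} if every destination can recover $X$. Under \eqref{cutset}, a decodable scalar code exists whenever $q>|\cD|$ \cite{KM,Ho}.

Eve knows all the codes, and chooses her taps independently of the messages. She therefore observes $Z=WX$ for a binary matrix $W$, and $\rank W\le wc$ if she taps $w$ links. Random coding coefficients, packet losses and gossip schedules are covered by conditioning on them. So are taps that change from one bit position to the next.

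\begin{definition}
A \emph{linear secret} is $T=PM$, where $P$ is a binary matrix. Its \emph{leakage} under the source code $f$ is
\[
I_f(W,P)=I\big(PM;\,Wf(M)\big).
\]
\end{definition}
Individual security is the case where $P$ selects a set of messages.

\subsection{Rank Profiles}
Let $U$ and $V$ be the row spaces of $W$ and $P$. A row vector $u\in\F_2^b$ splits into blocks $u_s$, and its \emph{support} is $\{s:u_s\ne0\}$. Let $\omega(A)$ and $p(A)$ be the dimensions of the subspaces of $U$ and $V$ formed by the vectors with support inside $A$. If $W_B$ denotes the columns of $W$ belonging to the sources in $B$, then
\[
\omega(A)=\rank W-\rank W_{\cS\setminus A}.
\]
Thus $\omega(A)$ counts the parities that Eve can compute free of interference from sources outside $A$.

\begin{definition}
Set
\begin{equation}\label{Lambda}
\lambda(A)=\omega(A)+p(A)-b(A),\qquad \Lambda(W,P)=\max_{A\subseteq\cS}\lambda(A).
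\end{equation}
Let $\cA$ be the family of nonempty sets that are the support of a vector in $U$ and also of a vector in $V$.
\end{definition}
Since $\lambda(\emptyset)=0$, the number $\Lambda$ is a nonnegative integer.

\section{Main Results}\label{main}
\subsection{Individually Secure MSM}
The first result is the achievability theorem.

\begin{theorem}\label{thm:direct}
There is an explicit source code $\pi$, with $\pi_s$ depending only on $b_s$, such that for all binary matrices $W$ and $P$,
\begin{equation}\label{eq:direct}
I_\pi(W,P)\le\log\Big(1+\sum_{A\in\cA}4^{|A|}\,2^{\lambda(A)}\Big)\le\Lambda(W,P)+N\log5 .
\end{equation}
With any decodable linear network code, $\pi$ gives a reliable scheme. If every $b_s$ is odd, $4$ and $5$ may be replaced by $2$ and $3$. If $M$ has an arbitrary distribution of entropy $b-\delta$, both bounds on the leakage hold with $2\delta$ added.
\end{theorem}

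In the setting of \cite{CCMG}, this reads as follows.

\begin{corollary}\label{cor:ind}
Let Eve tap at most $w$ links under any linear network code, and let $g\ge0$. Choose $h\ge1$ sources, and at most $k_s-w-g$ messages from each chosen source $s$. Under $\pi$, the joint leakage of all these messages is at most
\[
h\log\big(1+2^{2-gc}\big)<6h\,2^{-gc}.
\]
\end{corollary}

For $h=1$ and the margin $g=\lceil(m+1)\log k\rceil$ used in \cite{CCMG}, the total leakage is below $6k^{-(m+1)c}$, in place of $O(ck^{1-m})$.

For the converse, let $R$ be block diagonal, with independent blocks $R_s$ uniform among the invertible binary $b_s\times b_s$ matrices. Replacing $W$ by $WR$ amounts to mixing the output of each source before it enters the network. This changes neither decodability nor $\omega$.

\begin{theorem}\label{thm:conv}
Every source code $f$, linear or not, satisfies the following.
\begin{enumerate}
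\item For all $W$ and $P$, $\;I_f(W,P)\ge\Lambda(W,P)$.
\item For all $W$ and $P$, $\;\E_R\,I_f(WR,P)\ge16^{-N}I_\pi(W,P)$.
\item If $k_s\ge2$ for all $s$, there are a binary matrix $W$ and a set of messages for which $\Lambda=0$ and the leakage exceeds $N/6$.
\end{enumerate}
\end{theorem}

By part 1, a source code tailored to $W$ and $P$ can gain at most $N\log5$ bits over $\pi$. Part 3 shows that this term has the right order for a code that must serve all binary $W$. Part 2 is informative even when the leakage is exponentially small. Its left side is unchanged when $W$ is replaced by $WR_0$ for a fixed value $R_0$ of $R$, so
\[
\max_R I_\pi(WR,P)\le16^N\min_f\max_R I_f(WR,P).
\]
The factor is independent of the network, the numbers of messages, the packet length and the secret. Parts 2 and 3 involve general binary observations, which need not come from scalar codes when $c>1$.

\subsection{Leakage in Terms of Cuts}
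The next theorem replaces ranks by parameters of the graph. Its lower bounds apply to all reliable schemes, including those with nonlinear or randomized relays.

Attach $k_s$ \emph{input links} to each source $s$. For a set $\cZ$ of network links and $B\subseteq\cS$, let $F_\cZ(B)$ be the largest number of link-disjoint paths that start with an input link of $B$ and end with a link of $\cZ$. Consider a node set that contains all the sources, omits some destination, and is entered by no network link. If exactly $k(\cS)$ links leave it, we call them a \emph{bottleneck}.

\begin{theorem}\label{thm:cut}
Assume \eqref{cutset}. For a linear secret, set
\begin{align*}
\Lambda_w&=\max_{A\subseteq\cS}\big[p(A)-c\,(k(A)-w)^+\big],\\
\Lambda_\cZ&=\max_{A\subseteq\cS}\big[p(A)-c\,\big(k(A)-F_\cZ(\cS)+F_\cZ(\cS\setminus A)\big)\big].
\end{align*}
\begin{enumerate}
\item Under any linear network code, $\pi$ leaks at most $\Lambda_w+N\log5$ to any $w$ links. If each source $s$ has no incoming network link and exactly $k_s$ outgoing links, every reliable scheme leaks at least $\Lambda_w$ to some set of at most $w$ links.
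\item For all sufficiently large $c$, there is a decodable linear network code under which $\pi$ leaks at most $\Lambda_\cZ+N\log5$, for every tapped set $\cZ$ and every linear secret. If $\cZ$ lies in a bottleneck, every reliable scheme leaks at least $\Lambda_\cZ$ to $\cZ$.
\end{enumerate}
\end{theorem}

\subsection{Alphabet Size and Packet Length}
Theorem~\ref{thm:direct} and Corollary~\ref{cor:ind} put no condition on $c$, and they leave the network code and its field unchanged. Encoding and decoding each take one exponentiation in $\F_{2^{b_s}}$, hence time polynomial in $b_s$. With long packets, the additive term can be removed in a narrower setting.

\begin{proposition}\label{prop:lin}
Fix $q=2^a$ and the numbers $k_s$. For every sufficiently large multiple $c$ of $a$, there is a linear source code whose leakage is exactly $\Lambda$, for every scalar network code over $\F_q$, every tapped set and every set of messages.
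\end{proposition}

In that setting, one code gives zero leakage in every case where any source code can.

\section{Code Construction and a Proof for Individual-SMSM (Theorem~\ref{thm:direct})}\label{direct}
\subsection{Source Encoding}
Identify $\F_2^{b_s}$ with the field $\F_{2^{b_s}}$ through any basis, and set
\[
\pi_s(x)=\begin{cases}x^3,& b_s\text{ odd},\\ x^{-1},& b_s\text{ even},\end{cases}
\]
with the convention $0^{-1}=0$.

\subsection{Reliability}
Inversion is its own inverse. For odd $b_s$, we have $\gcd(3,2^{b_s}-1)=1$, so cubing is a bijection whose inverse is another power map. A destination recovers $X$ from the network code and then inverts each $\pi_s$.

\subsection{Information Leakage at the Eavesdropper}
For row vectors $u,v\in\F_2^{b_s}$, let $\phi_s(u,v)=\E(-1)^{u\pi_s(M_s)+vM_s}$. The following facts are classical \cite{Gold,Ny}.

\begin{lemma}\label{lem:corr}
We have $\phi_s(0,0)=1$, and $\phi_s(u,v)=0$ if exactly one of $u,v$ is zero. If both are nonzero, then $\phi_s(u,v)^2\le2\cdot2^{-b_s}$ for odd $b_s$, and $\phi_s(u,v)^2\le4\cdot2^{-b_s}$ for even $b_s$.
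\end{lemma}
\begin{proof}
The first sentence holds because $M_s$ and $\pi_s(M_s)$ are both uniform. Now let $u,v\ne0$ and $n=b_s$. There are nonzero $\alpha,\beta\in\F_{2^n}$ such that
\[
\Sigma:=2^n\phi_s(u,v)=\sum_x(-1)^{\Tr(\alpha\pi_s(x)+\beta x)},
\]
where $\Tr$ is the trace to $\F_2$.

For odd $n$, square the sum and use $\Tr(\alpha xy^2)=\Tr(\alpha^2x^2y^4)$ to get
\[
\Sigma^2=\sum_y(-1)^{\Tr(\alpha y^3+\beta y)}\sum_x(-1)^{\Tr(x^2(\alpha y+\alpha^2y^4))}.
\]
The inner sum vanishes unless $y=0$ or $y^3=\alpha^{-1}$. There are two such $y$, so $\Sigma^2\le2^{n+1}$.

For even $n$, the bound on Kloosterman sums \cite[Theorem 5.45]{LN} states that
\[
\Big|\sum_{x\ne0}(-1)^{\Tr(\alpha x^{-1}+\beta x)}\Big|\le2^{n/2+1}.
\]
Hence $|\Sigma|\le2^{n/2+1}+1$. Both $\Sigma$ and $2^{n/2+1}$ are even integers, so $|\Sigma|\le2^{n/2+1}$.
\end{proof}

Deleting dependent rows, assume that $W$ and $P$ have full row ranks $r$ and $t$. Then $Z$ and $T$ are each uniform. Define
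\[
L(z,y)=2^{r+t}\Pr[Z=z,\,T=y],
\]
and let $\E_0$ denote the average over uniform $(z,y)$. By Jensen's inequality,
\begin{equation}\label{jensen}
I(T;Z)=\E\log L(Z,T)\le\log\E L(Z,T)=\log\E_0L^2 .
\end{equation}
The Fourier coefficients of $L$ are the numbers $\E(-1)^{uX+vM}$, one for each $(u,v)\in U\times V$. They factor over the sources, which are independent. By Parseval's identity,
\[
\E_0L^2=\sum_{u\in U}\sum_{v\in V}\prod_{s\in\cS}\phi_s(u_s,v_s)^2 .
\]
By Lemma~\ref{lem:corr}, a term vanishes unless $u$ and $v$ have \emph{the same support}. Let $n_A$ be the number of pairs in $U\times V$ whose supports both equal $A$. The lemma gives
\begin{equation}\label{second}
\E_0L^2\le1+\sum_{A\in\cA}4^{|A|}\,n_A\,2^{-b(A)} .
\end{equation}
Since $n_A\le2^{\omega(A)+p(A)}$, the first inequality in \eqref{eq:direct} follows. The second follows from $\Lambda\ge0$ and $\sum_{A\subseteq\cS}4^{|A|}=5^N$. If every $b_s$ is odd, the same computation applies with $2$ in place of $4$.

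Now let $M$ have any distribution of entropy $b-\delta$. Let $\mu$ be the resulting law of $(Z,T)$, let $\nu$ be its law under uniform messages, and let $\nu_0$ be the uniform law. Keep $L=\nu/\nu_0$. Data processing gives $D(\mu\|\nu)\le\delta$. Jensen's inequality gives
\[
\E_\mu\log L-D(\mu\|\nu)=\E_\mu\log(L\nu/\mu)\le\log\E_\nu L=\log\E_0L^2 .
\]
As $\nu_0$ is a product law,
\[
I(T;Z)\le D(\mu\|\nu_0)=D(\mu\|\nu)+\E_\mu\log L\le2\delta+\log\E_0L^2 .
\]
This completes the proof of Theorem~\ref{thm:direct}.

\begin{proof}[Proof of Corollary~\ref{cor:ind}]
Each $A\in\cA$ is a nonempty subset of the $h$ chosen sources. We have $\omega(A)\le wc$ and $b(A)-p(A)\ge(w+g)c|A|$, so $\lambda(A)\le-gc|A|$. The argument of the first logarithm in \eqref{eq:direct} is therefore at most $(1+2^{2-gc})^h$. Finally, $\log(1+x)\le x/\ln2$ and $4/\ln2<6$.
\end{proof}

\section{Converse (Theorem~\ref{thm:conv})}\label{conv}
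\subsection{The Rank Bound}
Fix $A\subseteq\cS$. The secret $T$ determines a uniform string $T_A$ of $p(A)$ bits that is also a function of $M_A$. For \emph{any} observation $Z$,
\begin{align}
I(T;Z)\ge I(T_A;Z)&=I(M_A;Z)-I(M_A;Z\mid T_A)\nonumber\\
&\ge I(M_A;Z)+p(A)-b(A),\label{basic}
\end{align}
because $H(M_A\mid T_A)=b(A)-p(A)$. Under a source code, $X$ is uniform, and $X_A$ is in bijection with $M_A$. Hence
\[
I(M_A;WX)=H(WX)-H(WX\mid X_A)=\rank W-\rank W_{\cS\setminus A}=\omega(A).
\]
This proves part 1.

\subsection{Three Moments That Do Not Depend on the Code}
Parts 2 and 3 rest on a lower bound in which $f$ does not appear. Let
\[
K=\big|\{(u,v)\in U\times V:\ uR=v\}\big|,\qquad \Xi=\E K-1 .
\]
The block $R_s$ sends a nonzero vector to a uniform nonzero vector, so
\begin{equation}\label{Xi}
\Xi=\sum_{A\in\cA}n_A\prod_{s\in A}(2^{b_s}-1)^{-1}.
\end{equation}

\begin{lemma}\label{lem:mom}
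If $\Xi>0$, then every source code $f$ satisfies
\[
\ln2\cdot\E_R\,I_f(WR,P)\ge\frac{3\,\Xi^2}{2\,(\E K^2-1)} .
\]
\end{lemma}
\begin{proof}
Take $W$ and $P$ of full row ranks $r$ and $t$, and define $L(z,y)$ as before, now for $Z=WRf(M)$. In this proof, expectations are over $R$ and an independent uniform pair $(z,y)$. Thus $\E L=1$, and the left side of the claim is $\E[L\ln L]$.

Generate $z$ as $We$, with $e$ uniform on $\F_2^b$. Then
\[
L=2^{r+t-b}\sum_{m:\,Pm=y}\mathbf 1\big[Rf(m)+e\in\ker W\big].
\]
The maps $x\mapsto R_sx+e_s$ are independent uniform affine bijections. Over $\F_2$, any three distinct points are affinely independent. The affine group is therefore transitive on ordered tuples of one, two or three distinct points. It follows that, for any $m^1,m^2,m^3$, the joint law of the vectors $Rf(m^i)+e$ depends only on which of the blocks $m^1_s,m^2_s,m^3_s$ coincide for each $s$. Expanding the powers of $L$, we see that $\E L^2$ and $\E L^3$ do not depend on $f$.

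We compute them for the identity code. By Fourier inversion,
\[
L(z,y)=\sum_{(\alpha,\beta):\ \alpha WR=\beta P}(-1)^{\alpha z+\beta y}.
\]
The sum runs over a subspace with $K$ elements. It equals $K$ on a fraction $1/K$ of the pairs $(z,y)$, and vanishes on the rest. Consequently, for every $f$,
\[
\E L^2=\E K,\qquad \E L^3=\E K^2 .
\]

Next, we use the inequality
\[
x\ln x-x+1\ge\frac{3(x-1)^2}{2(x+2)}\qquad(x\ge0),
\]
known from proofs of Pinsker's inequality. To check it, note that $(2x+4)(x\ln x-x+1)-3(x-1)^2$ and its derivative vanish at $x=1$. Its second derivative is $4(\ln x+1/x-1)\ge0$. With the Cauchy--Schwarz inequality, we obtain
\[
\E[L\ln L]\ge\frac32\,\E\frac{(L-1)^2}{L+2}\ge\frac32\cdot\frac{\big(\E(L-1)^2\big)^2}{\E\big[(L-1)^2(L+2)\big]} .
\]
The numerator is $\Xi^2$, and the denominator is $\E[L^3-3L+2]=\E K^2-1$.
\end{proof}

\subsection{The Multiplicative Bound}
If $\Lambda\ge1$, Theorem~\ref{thm:direct} gives $I_\pi(W,P)\le(1+N\log5)\Lambda\le16^N\Lambda$. Part 2 then follows from part 1, applied to each $WR$.

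Assume $\Lambda=0$. By \eqref{jensen}, \eqref{second} and \eqref{Xi},
\begin{equation}\label{upXi}
\ln2\cdot I_\pi(W,P)\le4^N\,\Xi .
\end{equation}
We may therefore assume $\Xi>0$.

Condition on an event $uR=v$ of positive probability, where $(u,v)\in U\times V$. The blocks $R_s$ remain independent. To bound the conditional mean of $K$, classify the pairs $(u',v')\in U\times V$ by the set
\[
B=\{s:\ u'_s\notin\{0,u_s\}\}.
\]
For $s\notin B$, the equation $u'R=v'$ forces $(u'_s,v'_s)$ to be $(0,0)$ or $(u_s,v_s)$. This leaves at most $2^{N-|B|}$ choices for the blocks outside $B$. Each choice extends to at most $2^{\omega(B)+p(B)}$ pairs. For $s\in B$, the vector $u'_sR_s$ is uniform outside the proper subspace $\{0,v_s\}$. It thus equals $v'_s$ with probability at most $2^{1-b_s}$. Altogether,
\[
\E[K\mid uR=v]\le\sum_{B\subseteq\cS}2^{N-|B|}\,2^{\omega(B)+p(B)}\,2^{|B|-b(B)}=2^N\sum_{B\subseteq\cS}2^{\lambda(B)}\le4^N .
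\]
Now write $K^2-1=(K-1)(K+1)$, and expand $K-1$ as the sum of the indicators of $uR=v$ over the nonzero pairs $(u,v)$. This gives $\E K^2-1\le(4^N+1)\Xi$. By Lemma~\ref{lem:mom},
\[
\ln2\cdot\E_R\,I_f(WR,P)\ge\frac{3\,\Xi}{2(4^N+1)}\ge4^{-N}\,\Xi .
\]
Comparing with \eqref{upXi} proves part 2.

\subsection{The Additive Bound}
First consider one source $s$ alone. Let the observation matrix select one packet, and let the secret consist of $k_s-1$ messages. The row spaces have sizes $x=2^c\ge2$ and $y=2^{b_s-c}\ge2$, with $xy=2^{b_s}$. Hence
\[
\Xi=\frac{(x-1)(y-1)}{xy-1}\ge\frac13,
\]
where the inequality is equivalent to $(2x-3)(2y-3)\ge1$. The matrix $R_s$ maps an ordered pair of distinct nonzero vectors to a uniform such pair, so
\[
\E[(K-1)(K-2)]=\Xi\cdot\frac{(x-2)(y-2)}{xy-2}\le\Xi .
\]
Since $K^2-1=(K-1)(K-2)+3(K-1)$, we get $\E K^2-1\le4\Xi$. By Lemma~\ref{lem:mom}, some value of $R_s$ gives leakage at least
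\[
\frac{3\,\Xi}{8\ln2}\ge\frac1{8\ln2}>\frac16 .
\]

Make this choice at every source, and combine the observations and secrets into block diagonal matrices $W$ and $P$. Then $\omega(A)=c|A|$ and $p(A)=b(A)-c|A|$, so $\Lambda=0$. The leakages add, because the sources are independent. This proves part 3.

\section{Cut Bounds (Theorem~\ref{thm:cut})}\label{cuts}
Both lower bounds use the following fact. If a string $Y$ of $n$ bits determines a uniform string $M'$ of $n$ bits, then $Y$ is uniform and is a function of $M'$. Indeed, $n\ge H(Y)=H(M')+H(Y\mid M')$.

\subsection{Any $w$ Links}
If Eve taps $w$ links, then $\omega(A)\le c\min\{w,k(A)\}$. Hence $\Lambda\le\Lambda_w$, and Theorem~\ref{thm:direct} gives the upper bound.

For the lower bound, let $Y_s$ be the $k_s$ packets leaving $s$. A destination's view is a function of $Y_s$, the other sources' messages and the other nodes' randomness. The last two are jointly independent of $(M_s,Y_s)$, since $s$ receives nothing. Reliability thus forces $Y_s$ to determine $M_s$. So $Y_s$ is uniform and is a function of $M_s$.

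Choose $A$ attaining $\Lambda_w$, and tap $\min\{w,k(A)\}$ of the links leaving its sources. Then $I(M_A;Z)=c\min\{w,k(A)\}$, and \eqref{basic} gives leakage at least $\Lambda_w$.

\subsection{A Given Set of Links}
By Menger's theorem, some set of $F_\cZ(B)$ links meets every path from an input link of $B$ to $\cZ$. This set may contain input links and links of $\cZ$. In a deterministic scheme, its packets and the inputs of the sources outside $B$ determine $Z$. Hence
\begin{equation}\label{menger}
H(Z\mid M_{\cS\setminus B})\le c\,F_\cZ(B).
\end{equation}
For a linear network code, this says that $\rank W_B\le cF_\cZ(B)$.

To attain equality, we use the algebraic method of \cite{KM}. Treat the local coefficients of a scalar code as indeterminates. For each pair $(\cZ,B)$, routing along $F_\cZ(B)$ disjoint paths makes a minor of that order in the transfer matrix from $B$ to $\cZ$ equal to $1$. This minor is therefore a nonzero polynomial over $\F_2$. By \eqref{cutset} and the max-flow min-cut theorem, each destination likewise has a nonzero minor of order $k(\cS)$.

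For all large $c$, the product of these finitely many polynomials is nonzero at some point over $\F_{2^c}$. The resulting code is decodable, and its binary ranks satisfy $\rank W_B=cF_\cZ(B)$ for all $\cZ$ and $B$. Thus $\Lambda=\Lambda_\cZ$, and Theorem~\ref{thm:direct} applies.

For the lower bound, take a reliable scheme, and let $Y$ be the packets on a bottleneck containing $\cZ$. No link returns across the bottleneck, so the randomness of the nodes beyond it is independent of $(M,Y)$. Reliability forces $Y$ to determine $M$. Thus $Y$ is uniform and is a function of $M$ alone. Fixing all private randomness at a value of positive probability leaves this function unchanged, so \eqref{menger} applies. As $H(Z)=c|\cZ|\ge cF_\cZ(\cS)$, we get
\[
I(M_A;Z)\ge c\,\big(F_\cZ(\cS)-F_\cZ(\cS\setminus A)\big).
\]
Substituting into \eqref{basic} completes the proof.

\section{Linear Code Construction (Proposition~\ref{prop:lin})}\label{linear}
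For one fixed set of messages, the statement is essentially the representability theorem of \cite{AJNZ}. A standard genericity argument handles all sets at once.

Regard packets as elements of $\F_{2^c}\supseteq\F_q$, and let $X_s=\Phi_sM_s$ with $\Phi_s\in\F_{2^c}^{k_s\times k_s}$. Let $\Phi$ be the block diagonal matrix of the $\Phi_s$. Eve sees $Q\Phi M$ for a matrix $Q$ over $\F_q$, and only the row space of $Q$ matters. In this section, ranks are over $\F_{2^c}$. Let $J$ be a set of messages, $j_s$ of them from source $s$. For invertible $\Phi$, its leakage is
\[
c\,\big(\rank Q-\rank(Q\Phi)_{\bar J}\big),
\]
where $\bar J$ indexes the columns of the messages outside $J$.

By the defect form of Rado's theorem on independent transversals \cite[Section 11.2]{Ox}, the largest number of independent columns of $Q$, with at most $k_s-j_s$ taken from each block $s$, is
\[
\ell=\min_{A\subseteq\cS}\Big[\sum_{s\in A}(k_s-j_s)+\rank Q_{\cS\setminus A}\Big].
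\]
Suitable permutation matrices $\Phi_s$ move these columns into $\bar J$. Hence some minor of order $\ell$ of $(Q\Phi)_{\bar J}$ is a nonzero polynomial in the entries of the $\Phi_s$.

Multiply these polynomials over all row spaces and all sets $J$, and multiply by $\det\Phi$. The product is nonzero, and its degree does not depend on $c$. For large $c$, it is therefore nonzero at some point over $\F_{2^c}$. At that point, each leakage is at most $c(\rank Q-\ell)=\Lambda$. Equality follows from Theorem~\ref{thm:conv}.

\section{Code Construction and a Proof for Strong-SMSM}\label{strong}
To hide all the data jointly, let source $s$ carry only $b_s-\kappa_s$ uniform data bits, independently of the other sources. It pads them with $\kappa_s$ private uniform bits and applies $\pi_s$. Write $\kappa(A)=\sum_{s\in A}\kappa_s$.

\begin{corollary}\label{cor:strong}
Let Eve observe $WX$, and let $g\ge0$. If $\kappa(A)\ge\omega(A)+g|A|$ whenever $\omega(A)>0$, the joint leakage of all the data is at most $N\log(1+2^{2-g})$. Conversely, every randomized encoding in which $X_s\in\F_2^{b_s}$ determines the data of $s$ leaks at least $\omega(A)-\kappa(A)$, for every $A$.
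\end{corollary}
\begin{proof}
Take the data as the secret. Then $\lambda(A)=\omega(A)-\kappa(A)\le-g|A|$ for $A\in\cA$, and \eqref{eq:direct} gives the first claim.

For the second, $Z$ fixes $\omega(A)$ independent parities of $X_A$, so $H(X_A\mid Z)\le b(A)-\omega(A)$. The data of the sources in $A$ are a function of $X_A$ and have entropy $b(A)-\kappa(A)$. Subtracting gives the bound.
\end{proof}

For a given linear network code, this determines the padding needed for leakage $\varepsilon$ up to $O(\log(N/\varepsilon))$ bits per source. It does not settle the strong secrecy capacity of a general network, where keys may also be generated or cancelled inside the network. With randomness at relays, that problem is at least as hard as multiple unicast \cite{HHLK}.

\section{Applications}\label{apps}
In both examples, each source has $k$ messages.

\subsection{Data Centers}
Consider the storage problem of \cite{CCMG} with $N$ sources. Each server stores one linear combination of the $kN$ encoded packets. Take the coefficients from a Cauchy matrix over $\F_{2^c}$, which exists if $2^c$ is at least $kN$ plus the number of servers. Every square submatrix is invertible, so any $kN$ servers recover all the files.

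Let Eve read the stored contents of any $w\le kN$ servers. Then
\[
\omega(A)=c\,\big(w-k(N-|A|)\big)^+ .
\]
Let the secret be any $j$ messages, from any sources. For $A\in\cA$ we have $\omega(A)>0$, so $\lambda(A)\le c(w+j-kN)$. The leakage is therefore at most
\[
\log\big(1+5^N\,2^{-c(kN-w-j)}\big).
\]
Conversely, taking $A=\cS$ in \eqref{Lambda} shows that every source code leaks at least $c$ bits once $j>kN-w$. The threshold is thus $kN-w$, the same as for a single encoder holding all the files. For $N=10$, $k=4$ and $c=128$, any $20$ servers reveal less than $2^{-104}$ bits about any $19$ of the $40$ messages. A per-source threshold of $k-w$ gives no guarantee from $w=4$ onward.

For strong security, note that $\omega(A)\le cw|A|/N$. By Corollary~\ref{cor:strong}, each source can use $\kappa_s=\lceil cw/N\rceil+g$ padding bits, provided this is at most $kc$. The sources then share a cost of about $w$ packets, instead of paying $w$ packets each.

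\subsection{Aggregates}
Let the secret be the binary sum of the first messages of all the sources. Every nonzero vector in $V$ has support $\cS$, so $\cA\subseteq\{\cS\}$. Under any linear network code, any $w$ links leak at most
\[
\log\big(1+4^N\,2^{-c(kN-w-1)}\big).
\]
When $c$ is well above $2N$, the sum is thus concealed from any $kN-2$ links, although Eve may read several of the files in full.

\section{Conclusions}\label{conc}
For independent uniform messages and binary linear network codes, the least leakage that a full-rate source code can achieve for a linear secret is given by \eqref{Lambda}, up to $\log5$ bits per source. One explicit code attains this for all observations and secrets together, at every packet length. It sharpens the guarantee of \cite{CCMG} for each source, and accounts for the protection that the sources give one another.

When every source has at least two messages, the best worst-case excess per source lies between $1/6$ and $\log5$ bits. Its exact value remains open. So does the best choice of network code outside the cases of Theorem~\ref{thm:cut}.

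\end{document}
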